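# Trusted Predictions on Arbitrary Collections of Regions under Low Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A user may want to know that a predictor is reliable on every sub-population in a given collection. Ananthakrishnan, Ben-David, Lechner and Urner bound the error on one region at a time, assuming that a binary hypothesis class has approximation error at most a known value $\nu$. Under the same assumption, we construct label coverage sets that are valid on all regions of an arbitrary collection at once. The regions may be infinitely many, overlapping and of arbitrarily small mass. We bound the mass on which the coverage sets are trivial in terms of the VC dimension and two star numbers. For a fixed error level $\alpha\le 1/4$ and failure probability $\delta\le1/8$, this bound is minimax optimal up to logarithmic factors. Optimality holds for every non-degenerate collection, every class of VC dimension at least three on the regions, every $\nu$, and all labelled and unlabelled sample sizes.

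## 1 INTRODUCTION

A small overall error says little to someone who belongs to a small sub-population. One remedy is to let the predictor withhold its answer on part of the domain, and to require that wrong answers be rare within each region of interest. The question is then how many answers must be withheld.

Ananthakrishnan et al. [2021] study this requirement when a class $H$ has approximation error at most $\nu$. Their central result on regions is their Theorem 4. For a fixed region $B$, $m$ labelled examples and $n$ unlabelled examples, it states that with high probability an empirical risk minimizer $\hat h$ satisfies

$$
P(\hat h(X)\ne Y\mid X\in B)\le\frac{\nu+\mathrm{DC}(B)+\epsilon_{UC}(n)}{\underline\mu(B)}. \tag{1}
$$

Here $\epsilon_{UC}$ is the uniform convergence rate of $H$, and $\underline\mu(B)$ is the unlabelled frequency of $B$ minus a confidence term. The *decisiveness* term $\mathrm{DC}(B)$ is the largest empirical disagreement inside $B$ between two classifiers whose training errors are within $2\epsilon_{UC}(m)$ of the minimum. A region is trusted when (1) is at most $\alpha$. A union bound extends this to finitely many regions, but the theorem does not say how much of the domain becomes trusted.

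We strengthen this result in three ways.

- **Validity on any collection, with a rate.** One learner is valid on all regions simultaneously, with no lower bound on their mass. We bound the mass on which it withholds its answer (Theorem 1).
- **Optimality for each class and collection.** Fix $\alpha\le1/4$ and $\delta\le1/8$. For every non-degenerate collection and every class of VC dimension $d\ge3$ on the regions, the minimax withheld mass is, up to logarithmic factors,
$$
\min\Big\{1,\ \nu+\frac{d+t}{m}+s\cdot\min\Big\{\frac1m,\ \nu+\frac1{m+n}\Big\}\mathbf 1[\nu>0]\Big\}
$$
(Theorem 2 and Corollary 3). Here $s$ is the star number of the collection, and $t$ is a joint star number of the collection and the class.
- **Separations.** On an example with $K$ disjoint regions, the method based on (1) needs $\Omega(dK^2)$ labels where ours needs $\tilde O(K)$. On another, unlabelled data reduce the number of labels needed by the best learner from $\Omega(K)$ to $\mathrm{polylog}(K)$ (Section 6).

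## 2 RELATED WORK

**Conformal prediction.** Without distributional assumptions, non-trivial point-wise coverage is impossible at non-atoms [Vovk, 2012, Lei and Wasserman, 2014]. Barber et al. [2021] obtain coverage, on average over the training sample, for regions above a mass threshold. They relate its cost to the VC dimension of the collection. Jung et al. [2023], Gibbs et al. [2025] and Bairaktari et al. [2025] treat overlapping groups. The sample-conditional guarantees for overlapping groups that we know in this line carry an additive error that grows as a region gets lighter. We require the level $\alpha$ on every region, and finite VC dimension of the collection no longer suffices.

**Selective classification.** For noise-free labels, point-wise validity is perfect selective classification [El-Yaniv and Wiener, 2010]. Its rate is governed by the star number of $H$ [Hanneke and Yang, 2015, Hanneke, 2016]. This is the case in which every singleton is a region, and $t$ is then that star number. Jiang [2026] determines the noise-free trade-off between overall error and abstention for every class, without region constraints.

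**Multi-group learning.** This literature bounds the excess error on each group for predictors that always answer [Tosh and Hsu, 2022, Bergam et al., 2026, Okoroafor, 2026]. The conditional bounds deteriorate as the mass of the group tends to zero. We take from Blum and Lykouris [2020] and Tosh and Hsu [2022] the idea of running an online algorithm with one expert per group. Our online algorithm is a variant of Winnow [Littlestone, 1988].

**Sparsification.** The star number of a collection is called non-redundancy in work on code sparsification. Our Lemma 7 is a version of the decomposition theorem of Brakensiek and Guruswami [2025, Theorem 4.16], whose sparsification bounds were sharpened by Lovett et al. [2026]. The idea of that decomposition is theirs. We include a short direct proof of the form we need.

## 3 SETUP

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$. For a classifier $f$ and $E\subseteq\mathcal X$, write
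$$\mathrm{err}_f(E)=P(f(X)\ne Y,\ X\in E).$$
Fix a nonempty class $H$ of binary classifiers. Let $\mathcal P_\nu$ be the set of distributions for which some $h^*\in H$ has $\mathrm{err}_{h^*}(\mathcal X)\le\nu$. Fix a collection $\mathcal B$ of regions with nonempty union $U$.

Logarithms are in base 2, and $c,C$ denote positive absolute constants. We assume that the sets and maps we define are measurable, which is automatic for countable $\mathcal X$.

A *label coverage hypothesis* is a pair $(f,W)$. It outputs the trivial set $\{0,1\}$ on $W$ and the singleton $\{f(x)\}$ elsewhere.

**Definition 1 (Validity and triviality).** The hypothesis $(f,W)$ is *$\alpha$-valid* if
$$\mathrm{err}_f(B\setminus W)\le\alpha\,\mu(B)\quad\text{for every }B\in\mathcal B.$$
Its *triviality* is $\mu(W)$.

This is region-conditional validity at coverage level $1-\alpha$. Given $\nu,\alpha,\delta$, a possibly randomized learner *achieves* $\epsilon$ if, for every $P\in\mathcal P_\nu$, with probability at least $1-\delta$ its output is $\alpha$-valid and has triviality at most $\epsilon$. Let $\epsilon^*(m,n)$ be the infimum of the values achievable from $m\ge1$ labelled and $n\ge0$ unlabelled i.i.d. examples.

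**Definition 2 (Star numbers).** A finite set $V$ is a *star* of $\mathcal B$ if for each $x\in V$ some $B\in\mathcal B$ satisfies $B\cap V=\{x\}$. It is a *joint star* if, in addition, there is $h_0\in H$ such that for each $x\in V$ some $h\in H$ differs from $h_0$ on $V$ exactly at $x$. Let $s$ and $t$ be the suprema of the sizes of stars and of joint stars, respectively.

Clearly $t\le s$. A collection of $K$ regions has $s\le K$. So does a union of $K$ nested families, such as all upper level sets of $K$ features, because a star uses at most one region from each family. The intervals of the real line have $s=\infty$.

Let $d$ be the VC dimension of $H$ restricted to $U$. Put
$$
\Lambda=\log\frac{m+n}{\alpha\delta},\qquad
\rho=\begin{cases}0&\text{if }\nu=0,\\[2pt] \min\Big\{\dfrac1{\alpha m},\ \dfrac\nu\alpha+\dfrac1{m+n}\Big\}&\text{if }\nu>0,\end{cases}
$$
with the convention $\infty\cdot0=0$.

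## 4 COVERAGE SETS UNDER LOW APPROXIMATION ERROR

**Theorem 1.** Let $\alpha,\delta\in(0,1/2]$, and let $H$, $\mathcal B$ and $\nu$ be arbitrary. For every $P\in\mathcal P_\nu$, with probability at least $1-\delta$, Algorithm 1 returns an $\alpha$-valid hypothesis $(f,W)$ with
$$
\mu(W)\le C\Big(\frac\nu\alpha+\Lambda^4\,\frac{d+t+1}{\alpha m}+\Lambda^3 s\rho\Big).
$$

In particular, on the same event, every $B\in\mathcal B$ of positive mass satisfies
$$
P(f(X)\ne Y\mid X\in B)\le\alpha+\mu(W\mid B). \tag{2}
$$
This is the counterpart of (1). As with decisiveness, the last term can be estimated from unlabelled data. Surplus unlabelled examples can be discarded, so $\Lambda$ need not grow with $n$. One may take $n=0$ if $\nu=0$, and otherwise capping $n$ at $\lceil1/\nu\rceil$ changes $\rho$ by at most a factor of two.

We describe the construction through four lemmas. All proofs are in Appendix A. The first lemma concerns a finite sequence, in which the bit $z_i$ will indicate a classification error.

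**Lemma 1 (Online rule).** Let $N\ge1$ and $\beta\in(0,1]$. Let $T$ be an ordered set of at most $N$ indices, and let $\mathcal F$ be a family of subsets of $T$ with star number $\sigma$. There is a deterministic rule that knows $T$ and $\mathcal F$, accepts or rejects each $i\in T$ in order, and sees $z_i\in\{0,1\}$ only after deciding on $i$. For every bit sequence:

- (a) each $F\in\mathcal F$ contains at most $\beta|F|$ accepted indices with $z_i=1$;
- (b) the index $i$ is rejected whenever $\{i\}\in\mathcal F$;
- (c) at most $2^{16}\big(\sigma\log^2(N+1)+1+\sum_iz_i\big)/\beta$ indices are rejected.

**The block rule.** Fix a classifier $g$ and a set $\Gamma\subseteq U$. Take a block of $N-1$ labelled examples and an independent uniform position $J\in\{1,\dots,N\}$. These define a set $A\subseteq\Gamma$ as follows. Given $x\in\Gamma$, insert $x$ into the block at position $J$, obtaining instances $x_1,\dots,x_N$. Run the rule of Lemma 1 with
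$$
T=\{i:x_i\in\Gamma\},\qquad \mathcal F=\big\{\{i\in T:x_i\in B\}:B\in\mathcal B\big\},\qquad z_i=\mathbf 1[g(x_i)\ne y_i].
$$
Put $x\in A$ if $J$ is accepted. This decision does not use the label of $x$.

**Definition 3.** A random set $A$ is *$(\beta,M)$-safe* for $f$ if, for every $B\in\mathcal B$,
$$
\mathbb E\,\mathrm{err}_f(A\cap B)\le\beta\mu(B)\qquad\text{and}\qquad \Pr[x\in A]\le M\mu(B)\ \text{ for all }x\in B.
$$

Let $\sigma_N(\Gamma)$ be the expected size of the largest star of $\mathcal B$ contained in $\{X_1,\dots,X_N\}\cap\Gamma$, where the $X_i$ are drawn independently from $\mu$.

**Lemma 2.** The set $A$ given by the block rule is $(\beta,N)$-safe for $g$, and
$$
\mathbb E\,\mu(\Gamma\setminus A)\le\frac{2^{16}}\beta\Big(\frac{\sigma_N(\Gamma)\log^2(N+1)+1}{N}+\mathrm{err}_g(\Gamma)\Big).
$$

Safety concerns one region at a time, in expectation. A majority vote turns it into a guarantee on all regions at once, with no union bound over regions.

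**Lemma 3 (Voting).** Let $\beta,\gamma\in(0,1]$ and $M\ge1$. Let $A$ be a random subset of a fixed set $\Gamma$ that is $(\beta,M)$-safe for $f$. Take $R\ge\log(64M/(\beta\gamma))$ independent copies of $A$. Let their *majority* $\hat A$ be the set of points lying in at least $R/2$ of them. With probability at least $1-2\gamma$,
$$
\mathrm{err}_f(\hat A\cap B)\le17\beta\mu(B)\ \text{ for all }B\in\mathcal B,\qquad \mu(\Gamma\setminus\hat A)\le16\,\mathbb E\,\mu(\Gamma\setminus A)+\frac1M .
$$

The last lemma shows that $t$ takes the place of $s$ on the points that $H$ leaves undecided.

**Lemma 4.** Fix $h^*\in H$ and integers $1\le N\le m_1$, $0\le k\le m_1/4$ and $r\ge1$. Draw $S\sim\mu^{m_1}$ and $S'\sim\mu^N$ independently. Let $\Gamma^*$ be the set of points $x$ for which some $h\in H$ differs from $h^*$ at $x$ and on at most $k$ entries of $S$. With probability at least $1-N2^{2k+1-r}$, every star of $\mathcal B$ contained in $S'\cap\Gamma^*$ has size at most $16rt$.

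---

**Algorithm 1** Coverage sets for a collection of regions

**Input:** $H,\mathcal B,\nu,\alpha,\delta$; $m$ labelled and $n$ unlabelled examples.
**Output:** A label coverage hypothesis $(f,W)$.

1. Set $\beta=\alpha/34$, $\gamma=\delta/7$, $M=m+n$, $R=\lceil\log(64M/(\beta\gamma))\rceil$ and $m_1=\lfloor m/3\rfloor$. If $m_1<8R$, return any $f$ with $W=\mathcal X$.
2. Let $S_1,S_2$ be disjoint labelled samples of size $m_1$. Let $S_3$ hold all remaining instances, labelled or not.
3. Let $g\in H$ minimize the number of errors on the examples of $S_1$ that lie in $U$.
4. If $\nu m>1$, set $\Gamma=U$ and $f=g$. Otherwise let $\mathcal V$ consist of the classifiers in $H$ with at most $R$ errors on $S_1$. Let $\Gamma$ be the set of points of $U$ where two members of $\mathcal V$ disagree. Let $f$ be the common value of $\mathcal V$ on $U\setminus\Gamma$, and $g$ elsewhere. If $\mathcal V$ is empty, take $f=g$.
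5. Set $N=\lfloor m_1/R\rfloor$. Apply the block rule for $g$ and $\Gamma$ to $R$ disjoint blocks of $S_2$, with independent positions. Let $\hat A$ be the majority.
6. If $\nu=0$, set $\hat A'=U\setminus\Gamma$. Otherwise take $R$ disjoint blocks of $S_3$, each of size $N'=\min\{\lfloor\beta/\nu\rfloor,\lfloor M/(3R)\rfloor\}$. A block accepts $x\in U\setminus\Gamma$ if it meets every region containing $x$. Let $\hat A'$ be the majority of the accepted sets.
7. Return $f$ and $W=U\setminus(\hat A\cup\hat A')$.

---

The algorithm does not need to know $d$, $s$ or $t$.

## 5 LOWER BOUNDS

Call $\mathcal B$ *non-degenerate* if there are points $a,b\in\mathcal X$, possibly equal, such that every $x\in U$ lies in a region that misses $a$ or misses $b$. This holds if $U\ne\mathcal X$. It also holds if $\mathcal B$ contains a partition of $\mathcal X$ into at least two nonempty regions. It fails for $\mathcal B=\{\mathcal X\}$, where validity only constrains the overall error.

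**Theorem 2.** Let $\alpha\le1/4$ and $\delta\le1/8$. For all $H,\mathcal B,\nu,m,n$:

- (a) $\epsilon^*(m,n)\ge c\min\{1,(t-1)/m\}$;
- (b) $\epsilon^*(m,n)\ge c\min\{1,(s-1)\rho\}$.

If $\mathcal B$ is non-degenerate, then also:

- (c) $\epsilon^*(m,n)\ge c\min\{1,\nu/\alpha\}$;
- (d) $\epsilon^*(m,n)\ge c\min\{1,d/(m\log d)\}$ when $d\ge3$, where $d/\log d=\infty$ for $d=\infty$.

**Corollary 3.** Let $\mathcal B$ be non-degenerate, $\alpha\le1/4$ and $\delta\le1/8$.

1. If $d\ge3$, then
$$
\frac{c}{\Lambda}\,\Phi\le\epsilon^*(m,n)\le\frac{C\Lambda^4}{\alpha}\,\Phi,\qquad\text{where }\ \Phi=\min\Big\{1,\ \frac\nu\alpha+\frac{d+t}m+s\rho\Big\}.
$$
2. For $\nu=0$, we have $\inf_{m,n}\epsilon^*(m,n)=0$ if and only if $d$ and $t$ are finite.
3. As $\nu$ decreases to zero through positive values, $\inf_{m,n}\epsilon^*(m,n)\to0$ if and only if $d$ and $s$ are finite.

The factor $1/\alpha$ multiplying $t$ in Theorem 1 cannot be removed in general.

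**Observation 4.** For every $K\ge1$ there is a pair $(H,\mathcal B)$ with $d=1$ and $t=K$ such that $\epsilon^*(m,n)\ge c\min\{1,K/(\alpha m)\}$ for $\nu=0$ and all $\alpha\le1/4$, $\delta\le1/8$.

## 6 COMPARISON OF METHODS

We compare Algorithm 1 with the two conditional error bounds of Ananthakrishnan et al. [2021]. One is (1). The other, their Theorem 3, has as numerator the training error inside $B$ plus $\epsilon_{UC}(m)$. In both, $\epsilon_{UC}(m)\ge c\sqrt{d/m}$. Throughout this section $\alpha<1/4$ and $\delta\le1/8$ are fixed.

**Example 1 (Disjoint regions).** Let $\mu$ be uniform on $K$ points, each of which is a region. Let $H$ consist of the indicators of sets of size at most $d$, where $1\le d\le K$. All labels are $0$, and $\nu=0$.

At least half of the points have frequency at most $4/K$ in both samples. Suppose $\epsilon_{UC}(m)\ge4/K$, and let $x$ be such a point. The zero function and the indicator of $x$ both enter the definition of $\mathrm{DC}(\{x\})$. So the numerator of (1) is at least the unlabelled frequency of $x$. The same holds for the other bound, whose numerator is at least $4/K$. Both bounds are therefore vacuous at $x$.

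Hence these methods need $m=\Omega(dK^2)$ to reach triviality below $1/2$, whatever $n$ is. Since $t=K$, Theorem 1 needs only $m=\tilde O(K)$ and no unlabelled data.

Testing each region on held-out data also does well on Example 1. The next example defeats every method that trusts whole regions.

**Example 2 (Overlapping regions).** Let $\mu$ be uniform on $\{0,\dots,K\}$, with regions $\{0,i\}$ for $1\le i\le K$. The label of the point $0$ is a fair coin, and all other labels are $0$. Let $H$ contain only the zero function, and let $\nu=1/(2K+2)$.

Every classifier has conditional error at least $1/4$ on every region, so no correct error bound certifies any region. Theorem 1 gives triviality $O(1/K)+\tilde O(K/m)$.

**Example 3 (Unlabelled data).** Let $H$ be the thresholds on $[0,1]$, let $\mathcal B$ be a partition into $K$ intervals, and let $0<\nu\le K^{-2}$. Then $d=1$, $t\le2$ and $s=K$. Fix a sufficiently small constant target triviality and let $K$ grow.

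With $n=0$, Theorem 2(b) shows that every learner needs $\Omega(K)$ labels. With $n=\tilde O(K)$, Theorem 1 shows that $O(\log^4K)$ labels suffice. Ananthakrishnan et al. [2021] exhibit a benefit of unlabelled data over two particular methods. Here the benefit holds over all learners that use labelled data alone.

Our improvement is in the minimax sense. We do not claim that (2) is smaller than (1) for every distribution and region. For finitely many disjoint regions the two methods can be combined, by using $\hat h$ on the regions that (1) certifies and adding the failure probabilities.

## 7 DISCUSSION

Corollary 3 shows that the noise-free and noisy problems depend on different parameters. Without noise, a simple class compensates for a rich collection. With any positive $\nu$, the star number of the collection itself must be finite. Under the conditions of Corollary 3(1) and at fixed $\alpha$, unlabelled data improve the minimax rate by more than logarithmic factors only when $0<\nu<1/m$.

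The logarithmic factors, and the exact dependence on $\alpha$ of the term $(d+t)/m$ for each pair $(H,\mathcal B)$, remain open. We have not optimized constants, and we make no claim of computational efficiency.

## A PROOFS

### A.1 USEFUL LEMMAS

**Lemma 5 (Sauer–Shelah).** A family of subsets of a $v$-point set with VC dimension at most $D$ has at most $\sum_{j\le D}\binom vj$ members. This sum is at most $(v+1)^D$. For real $D\in(0,v]$ it is also at most $(ev/D)^D$.

**Lemma 6 (Relative deviations; a consequence of Boucheron et al., 2005, Theorem 5.1).** Let $\hat P$ be the empirical measure of $k$ independent draws from $P$. With probability at least $1-\gamma$, every event $E$ in a class of VC dimension $d$ satisfies
$$P(E)\le2\hat P(E)+\Delta\quad\text{and}\quad\hat P(E)\le2P(E)+\Delta,$$
where $\Delta=C\big((d+1)\log(2k)+\log(1/\gamma)\big)/k$.

**Lemma 7 (Decomposition).** Let $N\ge1$, $\ell=\log(N+1)$ and $\lambda\in(0,1]$. Let $\mathcal F$ be a family of subsets of $T$ with star number $\sigma$, where $|T|\le N$. There is $Z\subseteq T$ with $|Z|\le2^{14}\sigma\ell^2/\lambda$ such that:

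- (a) every $F\in\mathcal F$ with $|F|\le\ell/\lambda$ is contained in $Z$;
- (b) for every $k\ge1$, the family $\{F\setminus Z:F\in\mathcal F,\ |F|\le k\}$ has at most $2^{\lambda k}$ members.

*Proof.* Add the empty set to $\mathcal F$, which does not change $\sigma$. Put $L=\ell/\lambda$. Call a nonempty set $V\subseteq T$ *cheap* if it is shattered by the members of $\mathcal F$ of size at most $L|V|$. Let $V_1,V_2,\dots$ be a maximal collection of disjoint cheap sets. Write $v_i=|V_i|$ and $Z=\bigcup_iV_i$.

If $|F|\le L$ and $x\in F\setminus Z$, then $\{x\}$ is cheap, contradicting maximality. This proves (a). Maximality also shows that the family in (b) has VC dimension less than $k/L$. By Lemma 5 it has at most $2^{\ell k/L}=2^{\lambda k}$ members.

To bound $|Z|$ we construct a large star. For each $i$, fix a family $\mathcal F_i\subseteq\mathcal F$ of $2^{v_i}$ sets of size at most $Lv_i$ that shatters $V_i$. Select each $i$ independently with probability $q=1/(256L\ell)$, and let $Q$ be the union of the selected sets $V_i$.

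The *spill* of $F\in\mathcal F_i$ is $F\cap(Q\setminus V_i)$. Its expected size is at most $qLv_i=v_i/(256\ell)$. So its size exceeds $v_i/(32\ell)$ with probability at most $1/8$. Call $i$ *good* if at least three quarters of the sets in $\mathcal F_i$ have spill of size at most $v_i/(32\ell)$. By Markov's inequality, $i$ is good with probability at least $1/2$. This event is independent of whether $i$ is selected. Hence, for some outcome, the set $I$ of good selected indices satisfies $\sum_{i\in I}v_i\ge q|Z|/2$.

Fix $i\in I$. There are at most $(N+1)^{v_i/(32\ell)}=2^{v_i/32}$ subsets of $T$ of size at most $v_i/(32\ell)$. So one of them, $E_i$, is the spill of at least
$$\tfrac34\,2^{31v_i/32}>2^{v_i/2}>(16e)^{v_i/16}$$
members of $\mathcal F_i$. These members have distinct traces on $V_i$. By Lemma 5 they shatter a set $V_i'\subseteq V_i$ with $|V_i'|>v_i/16$.

Let $\Sigma=\bigcup_{i\in I}V_i'\setminus\bigcup_{i\in I}E_i$. For $x\in\Sigma\cap V_i'$, choose $F\in\mathcal F_i$ with spill $E_i$ and $F\cap V_i'=\{x\}$. Then $F\cap\Sigma=\{x\}$, so $\Sigma$ is a star. Since $|E_i|\le v_i/32$,
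$$
\sigma\ge|\Sigma|\ge\sum_{i\in I}\frac{v_i}{32}\ge\frac{q|Z|}{64}=\frac{\lambda|Z|}{2^{14}\ell^2}.\qquad\square
$$

### A.2 COVERAGE SETS UNDER LOW APPROXIMATION ERROR

*Proof of Lemma 1.* Take $Z$ from Lemma 7 with $\lambda=\beta/4$. For each distinct nonempty set $G$ of the form $F\setminus Z$, let
$$k(G)=\min\{|F|:F\in\mathcal F,\ F\setminus Z=G\}.$$
Lemma 7(a) gives $\lambda k(G)>\ell$. Assign $G$ the initial weight $2^{-\lambda k(G)}/N$. By Lemma 7(b), the sets with a given value of $k(G)$ have total weight at most $1/N$. So the total initial weight is at most $1$.

The rule rejects every $i\in Z$, without changing any weight. For $i\notin Z$ it sums the weights of the sets $G$ containing $i$.

- If the sum is at least $1$, it rejects $i$ and multiplies these weights by $2^{-\lambda}$.
- Otherwise it accepts $i$. If then $z_i=1$, it doubles these weights.

Part (b) follows from Lemma 7(a).

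For (a), we may assume that $G=F\setminus Z$ is nonempty. Let $u$ be the number of accepted indices in $F$ with $z_i=1$. The weight of $G$ is doubled $u$ times and reduced at most $|G|\le k(G)$ times. It never exceeds $2$, because only weights below $1$ are doubled. Thus $2^{u-2\lambda k(G)}/N\le2$, and
$$
u\le1+\log N+2\lambda k(G)\le2\ell+2\lambda k(G)\le4\lambda k(G)\le\beta|F|.
$$

For (c), each rejection outside $Z$ lowers the total weight by at least $1-2^{-\lambda}\ge\lambda/2$. Each doubling step raises it by less than $1$. So there are at most $2(1+\sum_iz_i)/\lambda$ rejections outside $Z$. Adding $|Z|\le2^{16}\sigma\ell^2/\beta$ gives (c). $\square$

*Proof of Lemma 2.* We use the exchangeability argument of Haussler et al. [1994]. Insert an independent example $(X,Y)\sim P$ at position $J$. The resulting sequence has law $P^N$ and is independent of $J$. By Lemma 1(a),
$$
\mathbb E\,\mathrm{err}_g(A\cap B)=\frac1N\,\mathbb E\,\big|\{i\in T: i\text{ accepted},\ x_i\in B,\ z_i=1\}\big|\le\frac\beta N\,\mathbb E\,|\{i:x_i\in B\}|=\beta\mu(B).
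$$

Let $x\in B\cap\Gamma$. If the block misses $B$, then $\{J\}\in\mathcal F$, and $x\notin A$ by Lemma 1(b). So $\Pr[x\in A]\le N\mu(B)$. Points outside $\Gamma$ never lie in $A$.

Finally, $\mathbb E\,\mu(\Gamma\setminus A)$ is $1/N$ times the expected number of rejections. The indices in a star of $\mathcal F$ carry distinct points that form a star of $\mathcal B$, so $\mathbb E\sigma\le\sigma_N(\Gamma)$. Also $\mathbb E\sum_{i\in T}z_i=N\,\mathrm{err}_g(\Gamma)$. Now apply Lemma 1(c). $\square$

*Proof of Lemma 3.* Let $a(x)=\Pr[x\in A]$ and $D_j=\{x:a(x)\le2^{-j-4}\}$ for $j\ge0$. Outside $D_0$ we have $1\le16a(x)$. So for every region $B$,
$$
\mathrm{err}_f(B\setminus D_0)\le16\,\mathbb E\,\mathrm{err}_f(A\cap B)\le16\beta\mu(B). \tag{3}
$$

Note that $R\ge4$. For $x\in D_j$, a union bound over subsets of the copies gives
$$\Pr[x\in\hat A]\le2^Ra(x)^{R/2}\le2^{-R}4^{-j}.$$
Apply Markov's inequality with failure probability $\gamma2^{-j-1}$ for each $j$. With probability at least $1-\gamma$,
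$$
\mu(\hat A\cap D_j)\le\frac{2^{j+1}}\gamma\,2^{-R}4^{-j}\le\frac{\beta\,2^{-j-5}}M\qquad\text{for all }j\ge0. \tag{4}
$$

Assume (4), and let $B$ be any region of positive mass. Let $j\ge0$ be the least integer with $M\mu(B)>2^{-j-5}$. If $j\ge1$, then $M\mu(B)\le2^{-j-4}$, so safety gives $B\subseteq D_j$. Thus $B\cap D_0\subseteq D_j$ in all cases, and (4) gives $\mu(\hat A\cap B\cap D_0)\le\beta\mu(B)$. Adding (3) proves the first claim, which is trivial for regions of mass zero.

The points of $\Gamma$ with $1-a(x)>1/16$ have mass at most $16\,\mathbb E\,\mu(\Gamma\setminus A)$. Every other point of $\Gamma$ lies outside $\hat A$ with probability at most $2^R16^{-R/2}=2^{-R}$. With probability at least $1-\gamma$, these other points contribute at most $2^{-R}/\gamma\le1/M$ to $\mu(\Gamma\setminus\hat A)$. $\square$

*Proof of Lemma 4.* The argument is in the spirit of random sampling in matroids [Karger, 1998]. Draw $m_1+N$ points $x_i$ and condition on them. Obtain $S$ and $S'$ by splitting the indices uniformly at random.

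Say that an index $i$ is *free of* a set of other indices if some $h\in H$ differs from $h^*$ at $x_i$ and agrees with $h^*$ at all points of that set. Let $Q$ contain each index independently with probability $q=1/(8r)$. Call $i$ *weak* if it is free of $Q\setminus\{i\}$ with probability at least $1/2$.

Suppose $V$ is a set of weak indices whose points are distinct and form a star of $\mathcal B$. The indices $i\in V\cap Q$ that are free of $Q\setminus\{i\}$ give a joint star, with $h_0=h^*$. Their expected number is at least $q|V|/2$. Hence $|V|\le2t/q=16rt$.

It remains to bound the probability that $S'\cap\Gamma^*$ contains a point whose index $i$ is not weak. Fix such an index. Let $Q'$ be the union of $r$ independent copies of $Q\setminus\{i\}$. Then $i$ is free of $Q'$ with probability at most $2^{-r}$. Moreover $\mathbb E|Q'|\le2m_1rq=m_1/4$, so $|Q'|\le m_1/2$ with probability at least $1/2$. Given its size, $Q'$ is uniform. Therefore, for some $u\le m_1/2$, the index $i$ is free of a uniform $u$-subset of the other indices with probability at most $2^{1-r}$.

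Condition on $i$ being assigned to $S'$. A uniform $u$-subset of $S$ is then a uniform $u$-subset of the other indices. If $x_i\in\Gamma^*$, take a witness $h$, which differs from $h^*$ on at most $k$ entries of $S$. The $u$-subset avoids these entries with probability at least
$$\Big(1-\frac u{m_1-k}\Big)^k\ge4^{-k},$$
and in that case $i$ is free of it. So $x_i\in\Gamma^*$ has conditional probability at most $2^{2k+1-r}$. The expected number of non-weak indices of $S'$ with $x_i\in\Gamma^*$ is thus at most $N2^{2k+1-r}$. $\square$

*Proof of Theorem 1.* We have $R=O(\Lambda)$. If $m_1<8R$, the output is valid and the claimed bound exceeds $1$ for large $C$. So assume $m_1\ge8R$, which gives $N\ge m/(8R)$. Fix $h^*\in H$ with error at most $\nu$.

**Step 1: the first sample.** Apply Lemma 6 to the events $\{(x,y):x\in U,\ h(x)\ne y\}$ for $h\in H$. They form a class of VC dimension $d$. With probability at least $1-\gamma$,
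$$
\mathrm{err}_g(U)\le4\nu+C(d+1)\Lambda/m. \tag{5}
$$

Suppose $\nu m\le1$. The probability that $h^*$ makes more than $R$ errors on $S_1$ is at most
$$\binom{m_1}{R+1}\nu^{R+1}\le\frac1{(R+1)!}\le2^{-R}\le\gamma.$$
Otherwise $h^*\in\mathcal V$. In that case $f=h^*$ on $U\setminus\Gamma$. Also $\Gamma\subseteq\Gamma^*$, where $\Gamma^*$ is the set of Lemma 4 for the instances of $S_1$ and $k=2R$.

Take $r=6R$ in Lemma 4. Its failure probability is at most $N2^{1-2R}\le\gamma/N$. By Markov's inequality, with probability at least $1-\gamma$ over $S_1$, the failure probability given $S_1$ is at most $1/N$. A star in a sample of size $N$ has at most $N$ points. Hence
$$
\sigma_N(\Gamma)\le96Rt+1\qquad\text{when }\nu m\le1. \tag{6}
$$

Condition on a sample $S_1$ for which the applicable events hold. This excludes probability at most $3\gamma$ and fixes $g$, $f$ and $\Gamma$.

**Step 2: the set $\Gamma$.** On $\Gamma$ we have $f=g$. Since $N\le M$, Lemmas 2 and 3 apply. Together with (5), they show that with probability at least $1-2\gamma$, we have $\mathrm{err}_f(\hat A\cap B)\le17\beta\mu(B)$ for all $B\in\mathcal B$, and
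$$
\mu(\Gamma\setminus\hat A)\le\frac C\alpha\Big(\nu+\frac{(d+1)\Lambda+(\sigma_N(\Gamma)+1)\Lambda^3}m\Big).
$$
If $\nu m>1$, then $\rho=1/(\alpha m)$, and we use $\sigma_N(\Gamma)\le s$. If $\nu m\le1$, we use (6). In both cases the right side is within the bound of the theorem.

**Step 3: the set $\Gamma'=U\setminus\Gamma$.** If $\nu m>1$, this set is empty. If $\nu=0$, then $\hat A'=\Gamma'$ and $\mathrm{err}_f(\Gamma')=0$. So suppose $0<\nu\le1/m$. The sample $S_3$ has at least $M/3$ instances, so the required blocks exist.

Let $A'$ be the set accepted by one block. For $x\in B$, acceptance requires the block to meet $B$, so $\Pr[x\in A']\le N'\mu(B)$. Since $f=h^*$ on $\Gamma'$,
$$\mathbb E\,\mathrm{err}_f(A'\cap B)\le N'\mu(B)\,\nu\le\beta\mu(B).$$
Thus $A'$ is $(\beta,M)$-safe for $f$.

Among $N'+1$ sample points, those that are alone in some region form a star. Exchangeability therefore gives $\mathbb E\,\mu(\Gamma'\setminus A')\le s/(N'+1)$. Since $\nu m\le1$, we have $\rho\ge\frac12(\nu/\alpha+1/M)$, and so
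$$\frac1{N'+1}\le\frac\nu\beta+\frac{3R}M\le C\Lambda\rho.$$
By Lemma 3, with probability at least $1-2\gamma$, we have $\mathrm{err}_f(\hat A'\cap B)\le17\beta\mu(B)$ for all $B\in\mathcal B$, and $\mu(\Gamma'\setminus\hat A')\le C\Lambda s\rho+1/M$.

**Step 4: conclusion.** The total failure probability is at most $7\gamma=\delta$. For every region, $B\setminus W=(\hat A\cap B)\cup(\hat A'\cap B)$. Hence $\mathrm{err}_f(B\setminus W)\le34\beta\mu(B)=\alpha\mu(B)$. Finally, $\mu(W)=\mu(\Gamma\setminus\hat A)+\mu(\Gamma'\setminus\hat A')$, and Steps 2 and 3 bound these two terms. $\square$

### A.3 LOWER BOUNDS

**Lemma 8.** Let $\delta\le1/8$ and $P_0,\dots,P_k\in\mathcal P_\nu$. Let $x_1,\dots,x_k$ be distinct points, each of mass $p$ under $P_0$. Suppose that for each $i\ge1$:

- the laws of the data under $P_0$ and $P_i$ are within total variation distance $1/8$;
- no hypothesis with $x_i\notin W$ is $\alpha$-valid for both $P_0$ and $P_i$.

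Then $\epsilon^*(m,n)\ge kp/2$.

*Proof.* Run a learner that achieves $\epsilon$ on data from $P_0$, and let $G$ be the event that it succeeds. Its output is valid for $P_i$ with probability at least $1-\delta-1/8$. So with probability at least $1-2\delta-1/8\ge1/2$, the event $G$ holds and $x_i\in W$. Therefore $\epsilon\ge\mathbb E[\mu(W)\mathbf 1_G]\ge kp/2$. $\square$

*Proof of Theorem 2.* If a parameter is infinite, apply the argument to arbitrarily large finite sets. In (a) and (b) we may assume that the relevant star number is at least $2$.

**(a)** Take a joint star $\{x_0,\dots,x_k\}$ with $k=t-1$ and centre $h_0$. For $i\ge1$, let $h_i$ differ from $h_0$ on this set exactly at $x_i$. Put mass $p=\min\{1/k,1/(8m)\}$ on each of $x_1,\dots,x_k$, and the rest on $x_0$. Let $P_i$ have labels $h_i$.

The marginals coincide, so the data laws under $P_0$ and $P_i$ are within distance $mp\le1/8$. Some region meets the support only in $x_i$. On that region, either singleton has conditional error $1$ under one of $P_0,P_i$. Lemma 8 gives the claim.

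**(b)** We may assume $\nu>0$. Take a star $\{x_0,\dots,x_k\}$ with $k=s-1$, and any $h_0\in H$. Let $P_0$ have labels $h_0$, mass $p$ on each of $x_1,\dots,x_k$, and the rest on $x_0$. We use two choices of $p$ and $P_i$.

1. Let $p=\min\{1/k,\ \nu/(2\alpha),\ 1/(16\alpha m)\}$. Under $P_i$, flip the label of $x_i$ with probability $2\alpha$. Then $h_0$ has error $2\alpha p\le\nu$, and the data laws are within distance $2\alpha pm\le1/8$.
2. Let $p=\min\{1/k,\ 1/(8(m+n))\}$. Under $P_i$, give $x_i$ the opposite label and mass $\min\{p,\nu\}$, moving any remaining mass to $x_0$. Then $h_0$ has error at most $\nu$, and the data laws are within distance $(m+n)p\le1/8$.

In both cases, consider the region that isolates $x_i$. The singleton $\{h_0(x_i)\}$ violates validity under $P_i$, and the other singleton violates it under $P_0$. So Lemma 8 applies to both choices. One of them has $p\ge\min\{1/k,\rho/24\}$, because
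$$\rho\le\min\Big\{\frac\nu\alpha,\frac1{\alpha m}\Big\}+\frac1{m+n}.$$

**(c)** By non-degeneracy, some region contains a point $x$ and misses a point $x_0$. Put mass $p=\min\{1,\nu/(2\alpha)\}$ on $x$ and the rest on $x_0$. Label both by some $h_0\in H$, but flip the label of $x$ with probability $2\alpha$. This distribution lies in $\mathcal P_\nu$. Since $\alpha\le1/4$, either singleton at $x$ has conditional error at least $2\alpha$ on that region. So every valid hypothesis has $x\in W$.

**(d)** Take $d$ points of $U$ shattered by $H$. By non-degeneracy, there is $x_0\in\{a,b\}$ such that $v\ge\lceil d/2\rceil$ of them lie in regions that miss $x_0$. At least $2^{v-1}$ labellings of these $v$ points are realized in $H$ with one common label at $x_0$. By Lemma 5, those labellings shatter a subset $V$ of size $u=\lfloor v/2\rfloor\ge d/8$.

We next pass to points that are covered exactly once, by a standard sampling argument [Demaine et al., 2008]. Cover $V$ by at most $u$ regions that miss $x_0$. For some $j\ge0$, at least $u/(1+\log u)$ points of $V$ lie in a number of these regions that belongs to $[2^j,2^{j+1})$. Keep each region independently with probability $q=2^{-j-1}$. Each such point lies in exactly one kept region with probability at least $\frac12(1-q)^{1/q-1}\ge1/(2e)$. Hence there are a choice of kept regions and a set $V'\subseteq V$ of size $k\ge cd/\log d$ such that each point of $V'$ lies in exactly one kept region.

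Put mass $p=\min\{1/k,1/(8m)\}$ on each point of $V'$ and the rest on $x_0$. Choose a labelling of $V'$ uniformly at random, and give $x_0$ the common label. Every resulting distribution lies in $\mathcal P_0\subseteq\mathcal P_\nu$.

Consider a learner that achieves $\epsilon$. Let $\xi$ count the points of $V'$ that do not receive the correct singleton. Each point is absent from the labelled sample with probability at least $7/8$, and its label is then independent of the output. So $\mathbb E\xi\ge7k/16$.

When the learner succeeds, at most $\epsilon/p$ points of $V'$ lie in $W$. Summing the validity constraints of the kept regions shows that at most $\alpha k$ points receive a wrong singleton. So
$$\mathbb E\xi\le\epsilon/p+(\alpha+\delta)k\le\epsilon/p+3k/8.$$
Therefore $\epsilon\ge kp/16$. $\square$

*Proof of Corollary 3.* The upper bound in part 1 follows from Theorem 1 and $\epsilon^*\le1$. For the lower bound, average the four bounds of Theorem 2. Since $d/\log d$ increases for $d\ge3$,
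$$\min\Big\{1,\frac d{m\log d}\Big\}\ge\frac1\Lambda\min\Big\{1,\frac dm\Big\}.$$
Replacing $t-1$ and $s-1$ by $t$ and $s$ adds $1/m+\rho\le\nu/\alpha+2/m$. This is absorbed by $\nu/\alpha+d/m$.

In parts 2 and 3, sufficiency follows from Theorem 1 with $n=0$ and $m\to\infty$, using $t\le s$. For necessity, Theorem 2 gives $\epsilon^*(m,n)\ge c$ for all $m,n$ whenever $d=\infty$, or $t=\infty$, or $s=\infty$ and $\nu>0$. $\square$

*Proof of Observation 4.* Let $\mathcal X=\{x_0\}\cup(\{1,\dots,K\}\times\mathbb N)$, with regions $\{j\}\times\mathbb N$. Let $H$ consist of the zero function and the indicators of single points. Then $d=1$ and $t=K$.

Choose $u=\lceil1/\alpha\rceil-1\ge1/(2\alpha)$ points in each region. Give each chosen point mass $p=\min\{1/(Ku),1/(8m)\}$, and put the rest on $x_0$. Let $P_0$ have all labels $0$, and let $P_i$ flip the label of the $i$-th chosen point. The data laws are within distance $mp\le1/8$. One wrong singleton causes conditional error at least $1/u>\alpha$ on its region. Lemma 8 with $k=Ku$ gives the claim. $\square$
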